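# A PAIRWISE LAW FOR COUPLING AND DELAY IN DISTRIBUTED NONCONVEX OPTIMIZATION WITH INDIVIDUAL TOLERANCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider $M$ agents who minimize a smooth, possibly nonconvex cost under known, symmetric bounds on their communication delays. Each agent controls one block of variables and must bring its own partial gradient below its own tolerance. Existing convergence conditions involve a sum, over neighbors, of coupling times delay. We replace this sum by its largest term, times $O(\log M)$, using a deterministic algorithm in which the agents share a clock and may retract steps.

For small tolerances and blocks of high dimension, the largest term is also a lower bound for all randomized algorithms, provided that no agent is coupled to another more strongly than to itself. A ring of agents shows that the logarithm cannot be removed. In this setting, the results determine how quickly each pair of agents must be able to communicate, up to that logarithm.

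## 1. Introduction

The subject of this paper is a principle proposed by Tsitsiklis and Athans [1983]: two decision makers should communicate at a rate that matches the strength of the coupling between their tasks. We give this principle a precise form and prove it, up to a logarithmic factor, as both a sufficient and a necessary condition.

Suppose that agent $i$ controls a block $x_i$ of the argument of a cost $J$, and updates it by

$$x_i(n+1)=x_i(n)-\gamma_i\nabla_iJ(x^i(n)),\tag{1.1}$$

where $x^i(n)$ is an outdated copy of the decision vector. Let $K_{ij}$ bound the effect of $x_j$ on $\nabla_iJ$, and let $P_{ij}$ bound the delay between $i$ and $j$. Tsitsiklis and Athans obtained convergence under a condition of the form

$$1/\gamma_i\ \gtrsim\ \sum_jK_{ij}P_{ij}.\tag{1.2}$$

Their result leaves three matters unsettled.

(1) The condition is only sufficient, and they asked how far it is from being necessary.

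(2) It does not say how the best attainable convergence time depends on the delays.

(3) It is not a statement about pairs. The delay that $i$ can tolerate from $j$ depends on all the other neighbors of $i$, and no communication structure stands out as the best.

We address all three for the goal of making every agent's marginal cost small at the same time. For this goal, the sum in (1.2) turns out to be a cost of using iteration (1.1). A different algorithm pays only for the worst pair, and for a logarithm of the number of agents.

## 2. The Model and the Nature of the Conditions

Let $x=(x_1,\dots,x_M)$, with each block in a Euclidean space. We are given a symmetric nonnegative matrix $K$, a number $\Delta>0$, and tolerances $\epsilon_i>0$. A differentiable cost $J$, with blocks of any dimensions, is *admissible* if $J(0)-\inf J\le\Delta$ and

$$\|\nabla_iJ(x)-\nabla_iJ(y)\|\le\sum_jK_{ij}\|x_j-y_j\|,\qquad\forall i,x,y.\tag{2.1}$$

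A vector $x$ is *satisfactory* if $\|\nabla_iJ(x)\|\le\epsilon_i$ for every $i$.

The agents share a clock. At each step $n=1,\dots,T$, agent $i$ reads its messages, holds a decision $x_i(n)$, evaluates $\nabla_iJ$ at one point of its choice, and sends messages. Anything that $j$ sends at step $s$ is available to $i$ by step $s+P_{ij}$, and in the worst case no sooner.

The $P_{ij}$ are symmetric, take values in $\{1,2,\dots,\infty\}$, and satisfy $P_{ii}=1$. They include any time spent waiting for a channel. Since messages can be relayed, we take them to satisfy the triangle inequality.

Define

$$N_{ij}=\frac{K_{ij}\Delta}{\epsilon_i\epsilon_j},\qquad \lambda=\max_{i,j}\ N_{ij}\,\frac{\min(P_{ij},T)}{T},\tag{2.2}$$

where the maximum includes $i=j$. The substitution $x_i\mapsto\epsilon_ix_i$ leaves these quantities unchanged. **We therefore take $\epsilon_i=1$ in the algorithm and in all proofs.**

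The theory of iteration (1.1) was developed by Tsitsiklis, Bertsekas and Athans [1986]. The closest later result that we know is that of Ubl and Hale [2022]. They treat nonconvex costs with pairwise couplings and delays, and their step-size condition is again a sum of the form (1.2).

Link-dependent delays have also been studied for agents who must agree on a common variable [Even, Hendrikx and Massoulié, 2021; Tyurin and Richtárik, 2024]. Luo, Rodomanov and Stich [2026] bound the number of synchronous rounds in terms of cross-couplings, for monotone problems.

Without delays, greedy coordinate descent already replaces a sum of smoothness constants by a maximum [Nutini et al., 2015]; see [You et al., 2016] for an asynchronous version. However, polling all agents before each greedy step costs the largest coupling times the largest delay, even when these belong to different pairs.

Our results are of two kinds.

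**A. Sufficient Conditions**

If $T$ is a power of two and $\lambda\le2^{-23}/\ln(2M)$, a deterministic algorithm holds a satisfactory vector during most of the $T$ steps (Theorem 3.1).

**B. Necessary Conditions**

Assume that $N_{ij}\le N_{ii}$ for all $i,j$. There is an absolute constant $C$ such that, if $\lambda\ge C$, every algorithm fails on some admissible cost of high dimension (Theorem 4.1). For every $M\ge2$, there are systems in which this already happens when $\lambda\ge C/\ln(2M)$ (Theorem 4.2).

To express these results as a rate, let $T^*$ be the least $T$ such that some algorithm reaches a satisfactory vector by step $T$, with probability at least $1/2$, on every admissible cost. Suppose that $K\ne0$, that $N_{ij}\le N_{ii}$, and that the tolerances are small enough for every nonzero $N_{ij}$ to be at least $C$. Then

$$\frac1C\max_{K_{ij}>0}N_{ij}P_{ij}\ \le\ T^*\ \le\ 2^{24}\ln(2M)\max_{K_{ij}>0}N_{ij}P_{ij}.\tag{2.3}$$

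When all the products $N_{ij}P_{ij}$ are equal, this improves on the sum in (1.2) by a factor of order $M/\log M$. We have made no attempt to optimize the constants.

## 3. A Distributed Gradient Algorithm with Vetoes

The algorithm is built on the following idea.

> An agent's information is wrong only to the extent that others have moved. It is therefore enough to ration movement: agents within a delay of order $w$ of one another should make, together, at most $w$ moves in $w$ steps.

The difficulty is that they cannot know in time whether the ration has been used up. We let them move without permission, and cancel the excess afterwards. Optimistic execution with rollback is a familiar device in distributed simulation [Jefferson, 1985]. Here we must show that cancelled work never affects surviving work, and that the time lost at all scales together is paid for by surviving work.

Let $T$ be a power of two, and let $\theta=256\Delta/T$. We use the following terms.

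- A *slot* is a pair $(i,n)$ with $1\le n\le T$. Slots are ordered by time, with ties broken by the agent's index.
- A *window* is an interval of steps $I=(b,b+w]\subseteq(0,T]$, where $w=|I|$ is a power of two that divides $b$.
- We put $\delta_{ii}=0$ and $\delta_{ij}=16P_{ij}$ for $i\ne j$. Let $B(c,w)=\{j:\delta_{cj}\le w\}$.
- For $i\ne j$, let $w_{ij}$ be the least power of two that is at least $\delta_{ij}$, or $\infty$ if $P_{ij}=\infty$.

A *move* is a vector that an agent adds to its own block. A move is cancelled if its slot is cancelled. The agents follow three rules.

1. **Reports.** For each window $I=(b,b+w]$ with $w\ge16$, agent $j$ reports at step $b+2w$, omitting every move that it then knows to be cancelled. To each $c\in B(j,w)$ it sends the times of its moves in $I$. To each $i$ with $w_{ij}=w$ it also sends the sum of its moves in $(0,b+w]$.

2. **Vetoes.** At step $b+5w/2$, each agent $c$ lists, in slot order, the moves reported to it for $I$. If there are more than $w$, it calls the slot of the $w$-th move the *pivot* and issues a *veto*. The veto cancels all slots in
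$$V=\{(j,s)\text{ after the pivot}:\ \delta_{cj}\le w+s-b,\ \ s\le b+7w\},\tag{3.1}$$
and is sent to the agents in $B(c,8w)$. A veto is never withdrawn.

3. **Moves.** At step $n$, the decision $x_i(n)$ is the sum of the earlier moves of $i$ that it does not know to be cancelled. Agent $i$ forms a *view* whose $i$-th block is $x_i(n)$. For $j\ne i$ and $w=w_{ij}$, the $j$-th block is zero if $n\le3w$. Otherwise it is the sum reported by $j$ for the window $(b,b+w]$ such that $n\in(b+3w,b+4w]$. Agent $i$ evaluates $g=\nabla_iJ$ at its view. If $\|g\|>1/2$, it makes the move $-\theta g/\|g\|$.

Reports take at most $w/16$ steps to arrive, and vetoes at most $w/2$. The rules are therefore implementable, and

$$\text{every agent with a slot in }V\text{ knows of the veto by step }b+3w.\tag{3.2}$$

Agent $j$ writes to $i$ only at multiples of the least power of two that is at least $P_{ij}$, hence at most once every $P_{ij}$ steps. The rules make no use of $K$.

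**Theorem 3.1:** *Let $T$ be a power of two and suppose that*

$$\lambda\le\frac{2^{-23}}{\ln(2M)}.\tag{3.3}$$

*Then, for every admissible $J$, the vector $x(n)$ is satisfactory at more than three quarters of the steps $n=1,\dots,T$.*

For the proof, let reports and vetoes continue after step $T$ until all windows have been processed. This does not affect $x(1),\dots,x(T)$. Call a slot, or a move made in it, *valid* if it is never cancelled. Let $m$ be the number of valid moves. We may assume $\lambda>0$, since otherwise $J$ is constant.

**Lemma 3.1:** *The view at a valid slot contains no cancelled move. Thus each of its blocks is the sum of all the valid moves of the corresponding agent, up to the time prescribed by Rule 3.*

**Proof:** Let $(i,n)$ be valid, and let $V$ be a veto for the window $(b,b+w]$. By the triangle inequality and (3.1),

$$(j,s)\in V,\quad s<n\le b+7w,\quad n-s\ge\delta_{ij}\quad\Longrightarrow\quad(i,n)\in V.\tag{3.4}$$

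Suppose that the view at $(i,n)$ contains a move made at $(j,s)\in V$.

If $j=i$, then $i$ does not know of $V$ at step $n$. So $n<b+3w$ by (3.2), and (3.4) contradicts validity.

If $j\ne i$, the move was included in a report for a window $(b',b'+w']$, where $w'=w_{ij}$ and $n\in(b'+3w',b'+4w']$. Agent $j$ did not know of $V$ when it reported, so

$$b<s\le b'+w',\qquad b'+2w'<b+3w.$$

Hence $w'<3w$, and so $w'\le2w$, because both are powers of two. It follows that $n\le b'+4w'<b+7w$. Also $n-s>2w'\ge\delta_{ij}$. Again (3.4) contradicts validity.

Finally, valid moves are never omitted from a sum. ∎

**Lemma 3.2:** *In any window of length $w$, the agents in $B(c,w)$ make at most $w$ valid moves.*

**Proof:** If $w<16$, then $B(c,w)=\{c\}$. Otherwise all these moves appear on the list of $c$, and every move after the $w$-th on that list is cancelled by (3.1). ∎

**Lemma 3.3:** *At most $13m$ steps contain a cancelled slot.*

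**Proof:** Call a window $(b,b+w]$ *vetoed* if some agent issues a veto for it, and call $(b,b+7w]$ its *span*. Every cancelled slot lies in the span of a vetoed window. Call a vetoed window *primary* if it does not meet the span of a longer vetoed window. Intersecting windows are nested, so the primary windows are disjoint.

We claim that a primary window $I=(b,b+w]$ contains at least $w$ valid moves. Among the vetoes for $I$, take one with the earliest pivot, and consider the first $w$ moves on its list. No veto for $I$ cancels them. Neither does a veto for a longer window, or for a window $(b',b'+w']$ with $b'\ge b+w$.

Every remaining window $(b',b'+w']$ satisfies one of the following:

- $w'=w$ and $b'\le b-w$;
- $w'\le w/2$ and $b'+w'\le b+w$.

In both cases $b'+3w'\le b+2w$. By (3.2), any move cancelled by a veto for such a window was omitted from the reports for $I$. This proves the claim.

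Now let $I_0$ be vetoed but not primary. It meets the span of a longer vetoed window $I_1$. The endpoints of that span are multiples of $|I_0|$, so the span contains $I_0$. The span of $I_0$ therefore starts no earlier than that of $I_1$, and ends at most $6|I_0|$ steps later.

Repeating this argument, we reach a primary window $(b,b+w]$. Since $6(w/2+w/4+\cdots)\le6w$, the span of $I_0$ lies in $(b,b+13w]$. By the claim, the lengths of the primary windows sum to at most $m$. Hence all spans together cover at most $13m$ steps. ∎

We next bound the errors in the views. Let $S$ consist of the first $\min(m,T)$ valid moves in slot order. Let $\mu_j(A)$ be the number of moves in $S$ made by $j$ during a set of steps $A$.

For a window $I=(b,b+w]$, write $\tilde I=(b-2w,b+w]$. For $j\neq i$, put $v_{ij}=\min(w_{ij},T)$, and let $I_{ij}(n)$ be the window of length $v_{ij}$ that contains $n$. By Lemma 3.1, if $(i,n)$ is valid, its view contains every valid move of $j$ made before $\tilde I_{ij}(n)$ begins. This leads us to define

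$$f(i,n)=\theta\sum_{j\ne i}K_{ij}\,\mu_j\big(\tilde I_{ij}(n)\big).\tag{3.5}$$

**Lemma 3.4:** *The average of $f$ over any set of at least $T/64$ slots is at most $1/8$.*

**Proof:** Fix $i$. We have $f(i,n)=\sum_{I\ni n}\alpha_I$, where the sum is over windows and

$$\alpha_I=\theta\sum_{j\ne i:\ v_{ij}=|I|}K_{ij}\,\mu_j(\tilde I).$$

Since $v_{ij}\le32\min(P_{ij},T)$, we have $\theta K_{ij}v_{ij}\le2^{13}\lambda$. A step belongs to $\tilde I$ for at most three windows $I$ of a given length. Consequently, for every window $I_0$,

$$\sum_{I\subseteq I_0}\alpha_I|I|\le3\cdot2^{13}\lambda\sum_{j\ne i:\ v_{ij}\le|I_0|}\mu_j(\tilde I_0).$$

If $|I_0|<T$, the agents in the last sum belong to $B(i,|I_0|)$, and Lemma 3.2 bounds that sum by $3|I_0|$. If $|I_0|=T$, the sum is at most $|S|\le T$. Thus

$$\sum_{I\subseteq I_0}\alpha_I|I|\le\rho|I_0|,\qquad\rho=9\cdot2^{13}\lambda.\tag{3.6}$$

We now use a standard dyadic form of the argument of John and Nirenberg [1961]. The windows containing a given step are nested, so for every integer $k\ge1$,

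$$\sum_nf(i,n)^k\le k!\sum_{I_1\supseteq\cdots\supseteq I_k}\alpha_{I_1}\cdots\alpha_{I_k}|I_k|\le k!\,\rho^kT.$$

The second inequality applies (3.6) to the sums over $I_k,I_{k-1},\dots,I_1$ in turn. Summing the exponential series gives $\sum_ne^{f(i,n)/(2\rho)}\le2T$.

Sum this bound over $i$ and apply Jensen's inequality. The average of $f$ over at least $T/64$ slots is then at most

$$2\rho\ln(128M)\le14\rho\ln(2M)\le2^{20}\lambda\ln(2M)\le1/8.\qquad∎$$

**Proof of Theorem 3.1:** Start from zero and apply the moves of $S$ one at a time, in slot order. Let $z$ be the vector just before the move at $(i,n)$, and let $g$ be the gradient used for that move.

By Lemma 3.1, $z$ agrees with the view at $(i,n)$ in block $i$. In block $j$ it differs from the view by at most $\mu_j(\tilde I_{ij}(n))$ moves. Hence $\|\nabla_iJ(z)-g\|\le f(i,n)$. Since $\|g\|>1/2$ and $\theta K_{ii}\le256\lambda\le1/4$, the move changes $J$ by at most

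$$-\theta\|g\|+\theta f(i,n)+\tfrac12K_{ii}\theta^2<-\theta\left(\tfrac38-f(i,n)\right).$$

If $m\ge T/64$, then $|S|\ge T/64$. By Lemma 3.4, the total decrease of $J$ then exceeds $|S|\theta/4\ge\Delta$, which is impossible. So $m<T/64$, and $S$ contains all the valid moves.

By Lemma 3.3, fewer than $14T/64$ steps contain a cancelled slot or a valid move. At any other step $n$, all slots are valid and nobody moves. By Lemma 3.1, $x(n)$ is then the sum of the valid moves made before step $n$, and

$$\|\nabla_iJ(x(n))\|\le\tfrac12+f(i,n),\qquad\forall i.$$

If such a step is unsatisfactory, it contains a slot with $f>1/2$. By Lemma 3.4, fewer than $T/64$ steps contain such a slot. In all, fewer than $15T/64<T/4$ steps are unsatisfactory. ∎

Three remarks complete this section.

1. *Equal delays.* If all delays between distinct agents are equal, each $f(i,n)$ is a single coefficient $\alpha_I$, which is at most $\rho$ by (3.6). In that case $\lambda\le2^{-20}$ suffices, with no logarithm.

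2. *Constant step-sizes cannot do the same.* Take scalar blocks, $K_{ij}=P_{ij}=1$ and $\Delta\ge4$. By Remark 1, $O(\Delta)$ steps suffice. If $\sum_i\gamma_i\ge2$, iteration (1.1) never becomes satisfactory on $J=\frac12(\sum_ix_i-2)^2$. Otherwise some $\gamma_i<2/M$. Let $J$ then depend on $x_i$ alone, with slope $-2$ up to $x_i=(\Delta-2)/2$, after which the slope rises at unit rate to zero and stays there. On this cost, (1.1) needs at least $M(\Delta-2)/8$ steps.

3. *Additive costs.* Tsitsiklis and Athans treat $J=\sum_kJ^k$, where only agent $k$ can differentiate $J^k$. Let $J^k$ satisfy (2.1) with constants $K^k_{ij}$. Suppose that agent $i$ knows the vectors $\nabla_iJ^k(0)$ at the outset, and that $k$ may evaluate each $\nabla_iJ^k$ once per step. Then Theorem 3.1 holds with
$$\lambda=\max_{i,j}\frac{\Delta}{\epsilon_i\epsilon_jT}\sum_kK^k_{ij}\min(P_{ik}+P_{kj},T).$$
To see this, let $k$ compute and send the $k$-th term of the gradient $g$ of agent $i$. It takes every block $j$, including $j=i$, from reports timed as in Rule 3, with $w$ the least power of two that is at least $16(P_{ik}+P_{kj})$. Agent $j$ sends these sums to $k$, and there is time for both transmissions. Lemma 3.1 applies because $w\ge\delta_{ij}$. The sum in (3.5) now runs over all $(j,k)$, and (3.6) follows from $\theta\sum_kK^k_{ij}v^k_{ij}\le2^{13}\lambda$, where $v^k_{ij}=\min(w,T)$. The rest of the proof is unchanged.

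## 4. Necessary Conditions

We now allow arbitrary measurable algorithms, with shared randomness and messages of any size. Throughout, $C$ is an absolute constant, fixed in the proofs below.

**Assumption:** For all $i,j$,

$$N_{ij}\le N_{ii}.\tag{4.1}$$

With equal tolerances, this says that $K_{ij}\le K_{ii}$, which is much weaker than diagonal dominance. Raising the diagonal of $K$ just enough to satisfy (4.1) does not change $\lambda$.

**Theorem 4.1:** *Suppose that (4.1) holds and that $\lambda\ge C$. For every algorithm there is an admissible $J$, of sufficiently high dimension, such that with probability greater than $1/2$ none of $x(1),\dots,x(T)$ is satisfactory.*

**Theorem 4.2:** *Place $M\ge2$ agents on a ring, with ring distance $d(i,j)$. Let*

$$h=\Big\lceil2\sum_{r=1}^{\lfloor M/2\rfloor}\frac1r\Big\rceil,\qquad P_{ij}=h\,d(i,j)\quad(i\ne j).$$

*Let $\epsilon_i=1$ and $K_{ij}=K_0/P_{ij}$ for all $i,j$, where $K_0>0$. If $T\ge hM$, the conclusion of Theorem 4.1 holds as soon as $\lambda\ge C/\ln(2M)$.*

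Both proofs use a chain of hidden directions. This technique follows Woodworth and Srebro [2016] and Carmon et al. [2020], and the division of a chain among agents follows Arjevani and Shamir [2015]. The logarithm will come from letting each stage be driven by predecessors at all distances around the ring.

Take stages $a=1,\dots,L$. Stage $a$ has an owner $o(a)$, a variable $y_a\in\mathbb R^D$ in the owner's block, and a unit vector $u_a\in\mathbb R^D$. Take positive weights $k_1,\dots,k_R$, with sum $\kappa$.

Fix a smooth nonincreasing function $\chi$ that equals $1$ on $[0,1/4]$ and $0$ on $[1/2,\infty)$. Put $\psi_a=\chi(\|y_a-u_a\|)$, and $\psi_a\equiv1$ for $a\le0$. The gradient and Hessian of $\psi_a$ are bounded in norm by an absolute constant $\beta\ge1$. We set $C=900\beta$. Define

$$H(y)=\sqrt{1+\|y\|^2},\qquad G_a=H(y_a-u_a)-H(y_a)-1,\qquad F_a=\sum_{r=1}^Rk_r\psi_{a-r},$$

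$$\Phi(y)=\sum_{a=1}^L\big[\kappa H(y_a)+F_aG_a\big],\qquad J(x)=(5/\kappa)^2\,\Phi(\kappa x/5).\tag{4.2}$$

We describe all points in the coordinates $y=\kappa x/5$. Differentiation gives

$$\nabla_{y_a}\Phi=\kappa\nabla H(y_a)+F_a\nabla G_a+\Big(\sum_{r\le R:\ a+r\le L}k_rG_{a+r}\Big)\nabla\psi_a.\tag{4.3}$$

**Lemma 4.1:**

*(i) $J(0)-\inf J\le50L/\kappa$.*

*(ii) In the Hessian of $J$, the block for stages $(a,a)$ has norm at most $4\beta\kappa$. The block for $(a,a\pm r)$ has norm at most $\beta k_r$ if $1\le r\le R$, and vanishes if $r>R$.*

*(iii) A point with $\|y_L-u_L\|>1/4$ is not satisfactory.*

**Proof:** We have $H\ge H(0)=1$, $\|\nabla H\|\le1$ and $0\preceq\nabla^2H\preceq I$. Hence $-2\le G_a\le0$, $\|\nabla G_a\|\le1$ and $\|\nabla^2G_a\|\le1$. Also $0\le F_a\le\kappa$.

It follows that $\Phi(0)\le\kappa L$ and $\Phi\ge-\kappa L$, which gives (i). The scaling in (4.2) preserves Hessian bounds, so differentiating (4.3) gives (ii).

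For (iii), let $a$ be the first stage with $\|y_a-u_a\|>1/4$. Then $F_a=\kappa$, and the first two terms of (4.3) add up to $\kappa\nabla H(y_a-u_a)$. This vector points along $y_a-u_a$ and has norm greater than $\kappa/5$. The third term is a nonnegative multiple of $y_a-u_a$, because $\chi'\le0$ and $G_{a+r}\le0$. After scaling, $\|\nabla_{o(a)}J\|>1$. ∎

We state the next lemma for a general pattern of information, since it is needed again in Section 5. A *schedule* is a transitive relation $\tau\to\sigma$ between slots, which holds only if $\tau$ has an earlier time than $\sigma$. An algorithm *obeys* the schedule if its decision and query at $\sigma$ depend only on its random seed and on the gradients returned at slots $\tau\to\sigma$. Worst-case delays give the schedule in which $(j,s)\to(i,n)$ exactly when $s+P_{ij}\le n$.

We define two properties of slots by recursion on $a$.

- A slot is *open* for $a$ if it belongs to $o(a)$, and either $a\le R$ or it is informed about one of the stages $a-R,\dots,a-1$.
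- A slot $\sigma$ is *informed* about $a$ if $\tau\to\sigma$ for some slot $\tau$ that is open for $a$.

A *guess* of $a$ is a decision or query with $\|y_a-u_a\|\le1/2$, made at a slot that is not informed about $a$.

**Lemma 4.2:** *Let the $u_a$ be independent and uniform on the unit sphere, and let $D>2MT$. An algorithm that obeys a fixed schedule makes a guess with probability at most $3LMT/D$.*

**Proof:** Fix $a$. Consider an auxiliary run in which all gradients are computed from the formulas (4.3), but with $\psi_a$ replaced by zero and with the term $F_a\nabla G_a$ deleted. In this run, $u_a$ enters the replies only through the value of $G_a$, hence only through $\langle u_a,y_a\rangle$.

Condition on the seed and on the other hidden vectors. List in slot order the vectors $y_a$ that appear in decisions and queries of the auxiliary run. There are at most $q=2MT$ of them, and each is determined by the inner products of $u_a$ with the earlier ones. Orthonormalize them, and extend the result to $q$ vectors if necessary.

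At each point in this process, the part of $u_a$ orthogonal to the vectors already chosen is conditionally rotationally symmetric. The $q$ resulting coordinates of $u_a$ therefore have the law of its first $q$ standard coordinates. Their sum of squares has mean $q/D$.

If a listed vector is within $1/2$ of $u_a$, this sum of squares is at least $3/4$. By Markov's inequality, that event has probability at most $4q/(3D)\le3MT/D$.

Now suppose that an earliest guess in the real run is a guess of $a$, made at slot $\sigma$. Any slot $\tau\to\sigma$ is neither open for $a$ nor, by transitivity, informed about $a$. No guess is made at $\tau$, so $\psi_a$ and $\nabla\psi_a$ vanish at its query. If $\tau$ belongs to $o(a)$, then $a>R$ and $\tau$ is informed about none of $a-R,\dots,a-1$. In that case $F_a$ also vanishes at its query.

By induction on time, the real and auxiliary runs receive the same replies at all slots $\tau\to\sigma$. They therefore make the same decision and query at $\sigma$, so the event bounded above occurs. Summing over $a$ completes the proof. ∎

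Suppose that, for some positive integer $h$,

$$P_{o(a-r),o(a)}\ge rh\qquad\text{whenever }1\le r\le R\text{ and }r<a.\tag{4.4}$$

By induction on $a$, a slot that is open for $a$ has time greater than $(a-R)h$. Take $L=R+\lceil T/h\rceil$. Then no slot is open for $L$, so none is informed about $L$. By Lemma 4.1(iii), a satisfactory decision vector requires a guess.

For $D>6LMT$, a guess has probability less than $1/2$. By averaging, the same is true for some fixed choice of the $u_a$. It remains to choose owners and weights so that (4.4) holds and $J$ is admissible.

**Proof of Theorem 4.1:** Let $(i,j)$ attain the maximum in (2.2). Give the stages alternately to $i$ and $j$, and take

$$R=1,\qquad\kappa=\frac{K_{ij}}{6\beta},\qquad h=\min(P_{ij},T).$$

Then (4.4) holds.

If $i\ne j$, Lemma 4.1(ii) bounds the two agents' diagonal Hessian blocks by $4\beta\kappa$, and their cross block by $2\beta\kappa$. If $i=j$, it bounds the single block by $6\beta\kappa$. In view of (4.1), condition (2.1) holds in both cases. Finally, $L\le3T/h$, so

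$$J(0)-\inf J\le\frac{900\beta T}{hK_{ij}}=\frac{C\Delta}{\lambda}\le\Delta.\qquad∎$$

**Proof of Theorem 4.2:** Here $\lambda=K_0\Delta/T$. Let $R=\lfloor M/2\rfloor$ and $\eta=\sum_{r\le R}1/r$. Then $\eta\ge\ln(R+1)\ge\frac13\ln(2M)$.

Assign the stages to the agents in cyclic order, so that (4.4) holds. Take

$$k_r=\frac{K_0}{2\beta hr},\qquad\text{so that}\qquad\kappa=\frac{K_0\eta}{2\beta h}.$$

Distinct stages of one agent differ by more than $R$. Each agent's diagonal Hessian block therefore has norm at most $4\beta\kappa=2K_0\eta/h\le K_0$.

Two agents at ring distance $r$ are coupled only through stages that differ by $\pm r$. Their cross block has norm at most $2\beta k_r=K_0/(hr)$. Thus (2.1) holds.

Finally, $L\le M+T/h\le2T/h$, so

$$J(0)-\inf J\le\frac{200\beta T}{K_0\eta}\le\frac{600\beta\Delta}{\lambda\ln(2M)}\le\Delta.\qquad∎$$

Theorem 4.2 and Remark 1 of Section 3 show that both ends of (2.3) are attained, up to constants. No criterion that depends only on $\lambda$ and $M$ can be sharper in order.

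## 5. Consequences for Organizational Design

Suppose that an organization must meet a deadline $T$, a power of two, and is free to choose its channels. Let $A=2^{23}\ln(2M)$, and assume that $T\ge AN_{ij}$ for all $i,j$. For each pair $i\ne j$ with $AN_{ij}>1$, install a channel whose waiting time and transmission delay add up to at most

$$Q_{ij}=\left\lfloor\frac{T}{AN_{ij}}\right\rfloor.\tag{5.1}$$

Install no other channels. The shortest-path delays in this network satisfy (3.3), so the deadline is met.

Conversely, under (4.1), Theorem 4.1 shows that any structure able to meet the deadline must have $P_{ij}<CT/N_{ij}$ for every pair with $N_{ij}\ge C$. No such pair can therefore be allowed a delay more than $O(\log M)$ times that in (5.1). In this sense, one structure is nearly the most permissive for all these pairs at once, and each channel is specified by its own pair's coupling and tolerances.

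The algorithm also gives a concrete role to the supervision envisaged by Tsitsiklis and Athans. An agent acting under Rule 2 knows nothing about the cost or about the directions of the moves. It only counts changes and vetoes the excess.

**Event-Driven Communications**

It is enough to use the channel in (5.1) once every $\lceil Q_{ij}/2\rceil$ steps, with a transmission delay of at most the same length. Each use carries all waiting traffic, including relayed traffic. The channel is then used $O(N_{ij}\ln(2M))$ times in all.

One might hope to do much better by sending messages only when the computation calls for them. The next result limits such savings.

**Theorem 5.1:** *Assume (4.1), and divide the agents into two groups that separate $i$ from $j$. Consider any protocol in which the agents decide when to send, and messages arrive at the next step. Suppose that, on every admissible cost, it reaches a satisfactory vector with probability at least $1/2$ within $T$ steps, where $T$ does not depend on the dimensions. If at most $m$ messages pass between the groups in every run, then $m>N_{ij}/C-2$.*

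**Proof:** Suppose that $m+2\le N_{ij}/C$. Use the owners and weight from the proof of Theorem 4.1 for this pair, with $L=m+2$. The cost is admissible, since $50L/\kappa=300\beta(m+2)/K_{ij}\le\Delta$.

For a set $\pi$ of at most $m$ steps, modify the protocol by suppressing all messages between the groups at steps outside $\pi$. The modified protocol obeys the following schedule: $(k,s)\to(l,n)$ if $s<n$, and either $k$ and $l$ are in the same group or $\pi$ meets $[s,n)$.

In this schedule, a slot that is open for $a$ is preceded by at least $a-1$ steps of $\pi$. So no slot is open for $L$. By Lemmas 4.1 and 4.2, the modified protocol succeeds with probability at most $3LMT/D$.

Every run of the original protocol coincides with the modified run for some $\pi$. Its probability of success, averaged over the $u_a$, is therefore at most $2^T\cdot3LMT/D$. This is less than $1/2$ for large $D$, a contradiction. ∎

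In particular, consider a channel of (5.1) that is the only connection between two groups, and for which $N_{ij}\ge4C$. In the worst case, event-driven operation can reduce the number of its uses by at most a factor $O(\log M)$.

## 6. Conclusions

When each agent has its own tolerance, the convergence time of a distributed nonconvex problem is bounded by the largest product of coupling and delay, times a logarithm of the number of agents. Under (4.1), for small tolerances and in high dimension, that product is necessary, and on some networks so is the logarithm.

The algorithm relies on a common clock, known delay bounds and the ability to retract moves. We make no optimality claim for the Euclidean norm of the full gradient, or for scalar blocks. It remains open whether the same guarantee can be achieved without retraction, and exactly which networks require the logarithm.
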